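# Optimal Data-Independent Sinkhorn Kernels using Deep Positive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive features make a Sinkhorn iteration linear in the number $n$ of points, but the number of features blows up as the regularization $\varepsilon$ decreases. We let the features be computed by a positive linear network of any depth, fixed before the points are seen, and we determine the best possible cost. For every smooth cost on $[0,1]^d$ with invertible mixed Hessian, and for $\|x-y\|^q$ with $q>1$, applying the Gibbs kernel with entrywise relative accuracy takes
$$n+\min\{n^2,\ \sqrt n\,\varepsilon^{-d/2}\}$$
operations in this model, up to subpolynomial factors. The lower bound is unconditional. A single layer of features needs $n\min\{n,\varepsilon^{-d/2}\}$ operations.

The upper bound rests on a subtraction-free analogue of the fast Fourier transform. On a grid of $n$ points, the Gaussian kernel has a positive network with relative error $\delta$ and $O(n\log^4n+n\log(1/\delta))$ edges, *at every bandwidth*. At zero temperature this gives one graph with $O(n\log^4 n)$ arcs on which quadratic optimal transport is exactly a minimum-cost flow.

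## 1 Introduction

Entropic optimal transport (OT) is usually solved with Sinkhorn's algorithm [8], which repeatedly multiplies a vector by the Gibbs kernel $k=e^{-c/\varepsilon}$. Entries of these vectors can differ by factors $e^{\Theta(1/\varepsilon)}$, so a tiny kernel entry may carry most of the transported mass. A substitute for $k$ must therefore be accurate in ratio. The fast Gauss transform [13], hierarchical matrices [17] and the FFT control absolute errors. The Nyström method can be pushed to the required precision, with a rank bound $\tilde O(\varepsilon^{-d})$ [1].

**Positive features.** Scetbon and Cuturi [18] proposed kernels $\langle\varphi(x),\varphi(y)\rangle$ with $\varphi$ valued in the positive orthant of $\mathbb R^r$. The same device is used to linearize attention [6]. The map $\varphi$ does not depend on the points being compared, so the resulting divergence is differentiable in them. For the Gaussian kernel, their bounds give ratio error $\delta$ with $r=\tilde O(\varepsilon^{-d}\delta^{-2})$ random features, and an iteration costs $O(nr)$. This is linear time only for fixed $\varepsilon$. How small can $\varepsilon$ be for *any* positive, data-independent scheme to run in linear time, and what is the cost below that point?

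**From one layer to many.** A positive feature matrix need not be stored, since it can be a product of sparse positive matrices. Separable convolution on a grid is an example. It costs $O(n^{1+1/d})$ for all $\varepsilon$ [20], and its zero-temperature version is a flow network of the same size [2]. We study all such factorizations.

**Our contributions** are threefold.

*(i)* On grids, we reduce $n^{1+1/d}$ to $n\operatorname{polylog}n$ for the squared Euclidean cost, for every $\varepsilon\ge0$.

*(ii)* For arbitrary point clouds and any smooth nondegenerate cost, we construct networks of size essentially $n+\sqrt n\,\varepsilon^{-d/2}$.

*(iii)* We prove that the better of this construction and the dense matrix is optimal among data-independent networks of any depth. An iteration can thus be made almost linear down to $\varepsilon=n^{-1/d}$ and subquadratic down to $\varepsilon=n^{-3/d}$, and both thresholds are sharp.

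**Notations.** Let $\mathcal X=[0,1]^d$ and $[N]=\{0,\dots,N-1\}$. We write $|A|$ for Lebesgue measure. Throughout, $n\ge2$, $\varepsilon\in(0,1]$, and $\alpha\in(0,1/2)$ is an arbitrarily small fixed number. Implied constants depend only on $d$, $c$ and $\alpha$, and $\tilde O$ also hides powers of $\log(n/\varepsilon\delta)$. We count real arithmetic operations.

## 2 Regularized Optimal Transport

**Sinkhorn divergence.** For probability measures $\mu=\sum_{i\le n}a_i\delta_{x_i}$ and $\nu=\sum_{j\le n}b_j\delta_{y_j}$ on $\mathcal X$, let
$$W_{\varepsilon,c}(\mu,\nu)=\min_{P\ge0,\ P\mathbf 1=a,\ P^T\mathbf 1=b}\ \sum_{ij}P_{ij}\,c(x_i,y_j)+\varepsilon\sum_{ij}P_{ij}\log P_{ij}.$$
The Sinkhorn divergence is a linear combination of three such values. With $\mathbf K=[k(x_i,y_j)]$, Sinkhorn's algorithm alternates $v\leftarrow b/\mathbf K^Tu$ and $u\leftarrow a/\mathbf Kv$. For $c\geq0$, its dual objective is within $\tau$ of $W_{\varepsilon,c}$ after $O(1+\varepsilon R^2/\tau)$ iterations, where $R=\|c\|_\infty/\varepsilon-\log\min_{ij}(a_i,b_j)$ [10, proof of Theorem 1].

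**Ratio approximation.** Call a positive kernel $\tilde k$ *$\delta$-accurate* if $|\log(\tilde k/k)|\le\delta$ everywhere. If $\tilde c=-\varepsilon\log\tilde k$, then
$$\sup_{\mu,\nu}|W_{\varepsilon,\tilde c}(\mu,\nu)-W_{\varepsilon,c}(\mu,\nu)|=\varepsilon\sup_{x,y}\Big|\log\frac{\tilde k(x,y)}{k(x,y)}\Big|.\tag{1}$$
The inequality $\le$ holds coupling by coupling, and Dirac masses give $\ge$. Ratio accuracy is therefore exactly what is needed to approximate all transport values.

## 3 Sinkhorn with Deep Positive Features

### 3.1 Sinkhorn iterations through a positive network

A *positive network* consists of:

- a finite directed acyclic graph of *hidden nodes*, with positive edge weights;
- measurable functions $\varphi_v,\psi_v:\mathcal X\to[0,\infty)$ for each hidden node $v$;
- a measurable function $w:\mathcal X^2\to[0,\infty)$.

Every $x\in\mathcal X$ is an input node and every $y\in\mathcal X$ is an output node. There are edges $x\to v$, $v\to y$ and $x\to y$, of weights $\varphi_v(x)$, $\psi_v(y)$ and $w(x,y)$, whenever these weights are nonzero. The network's kernel $\tilde k(x,y)$ is the sum, over all paths from $x$ to $y$, of the product of the weights.

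The *size* of the network on $(x_i),(y_j)$ is the number of edges lying on a path from some $x_i$ to some $y_j$. Parts that the sample does not use are free. Applying $[\tilde k(x_i,y_j)]$ or its transpose takes one multiplication and one addition per counted edge.

A network is *shallow* if no edge joins two hidden nodes. The kernels of [18] are shallow, and so is the dense matrix $w=k$, which has size $n^2$.

The same definitions apply to matrices with finite index sets. Restriction, transposition and diagonal rescaling need no new edges. Sums and matrix products are obtained by placing networks in parallel and in series. In a product, accuracies add.

### 3.2 Approximation properties of deep positive features

**Assumption 1.** *The cost $c$ is $C^\infty$ near $\mathcal X^2$, and $\det\nabla^2_{xy}c\neq0$ on $\mathcal X^2$.*

See Appendix B for the proof of the upper bound.

**Theorem 3.1.** *Under Assumption 1, for every $n$, $\varepsilon$ and $\delta\in(0,1]$, there is a $\delta$-accurate positive network, with weights smooth in $x$ and $y$, whose size on any two $n$-point clouds is*
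$$\tilde O\Big((\varepsilon\delta)^{-\alpha}\big(n+\min\{n^2,\sqrt n\,\varepsilon^{-d/2}\}\big)\Big).$$
*For $c=\|x-y\|^2$ the factor $(\varepsilon\delta)^{-\alpha}$ can be dropped. In that case the size $\tilde O(n+\sqrt n\,\varepsilon^{-d/2})$ is attained by an explicit kernel $\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is smooth and has positive entries.*

For the squared Euclidean cost and weights $a_i,b_j\geq n^{-O(1)}$, Section 2 then gives $W_{\varepsilon,c}$ within $\tau\le1$ in
$$\tilde O\big((n+\sqrt n\,\varepsilon^{-d/2})\,\varepsilon^{-1}\tau^{-1}\big)$$
operations. The corresponding bound in [18] is $\tilde O(n\,\varepsilon^{-d-1}\tau^{-3})$.

The main ingredient concerns grids. See Appendix A for parts (i) and (ii), and Appendix B.3 for part (iii).

**Theorem 3.2.** *Let $G=\{0,1/N,\dots,1\}^d$ have $n$ points, and let $\delta\in(0,1]$.*

*(i) For every $\varepsilon>0$, the matrix $[e^{-\|x-y\|^2/\varepsilon}]_{x,y\in G}$ has a $\delta$-accurate positive network with $O(n\log^4n+n\log(1/\delta))$ edges. The bandwidth may differ from axis to axis.*

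*(ii) There is an acyclic graph with $O(n\log^4n)$ arcs and polynomially bounded nonnegative integer lengths, in which the distance from input $x\in G$ to output $y\in G$ is exactly $N^2\|x-y\|^2$.*

*(iii) Under Assumption 1, the matrix $[k(x,y)]_{x,y\in G}$ has a $\delta$-accurate positive network with $\tilde O\big((\varepsilon\delta)^{-\alpha}(n+\varepsilon^{-d/2})\big)$ edges.*

The construction splits indices as the Cooley–Tukey algorithm does [7]. It then sends many blocks of the matrix through a single subnetwork at once. This creates spurious paths from one block to another, which cannot be cancelled. We make them exponentially light instead.

**Remark 1 (Zero temperature).** By path decomposition, quadratic OT between any two histograms on $G$ is an uncapacitated minimum-cost flow on the graph of (ii). The formulation of [2] has $dn^{1+1/d}$ arcs. Exact minimum-cost flow with $m$ arcs and polynomially bounded integer data takes time $m^{1+o(1)}$ [5], and our graph needs one such call. Some arithmetic structure is necessary here. If the points have algebraically independent coordinates, their $n^2$ squared distances are linearly independent over $\mathbb Q$, so any graph realizing them has at least $n^2$ arcs.

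To pass from the Gaussian kernel to other costs, we use *chains*
$$S(u;x,y)=\sum_{j=0}^m\|u_{j+1}-u_j\|_j^2+\sum_{j=1}^mV_j(u_j),\qquad u_0=x,\quad u_{m+1}=y.\tag{2}$$
Here $u=(u_1,\dots,u_m)\in\mathbb R^{md}$ and $\|z\|_j^2=\sum_lz_l^2/s_{jl}$ with $s_{jl}\in(0,1]$. Summing $e^{-S/\varepsilon}$ over a lattice gives a product of separable Gaussian matrices and positive diagonal matrices. The next result says that every nondegenerate cost is locally a chain. See Appendix B.2 for the proof.

**Proposition 3.3.** *Let $c$ satisfy Assumption 1 with $\det(-\nabla^2_{xy}c)>0$, and let $p\ge2$. There are $m$ and $(s_{jl})$ such that, for every $(x_0,y_0)\in\mathcal X^2$, there are smooth potentials $V_j$ and polynomials $f_0,g_0$ with*
$$c(x_0+x,y_0+y)=\min_uS(u;x,y)+f_0(x)+g_0(y)+O\big((\|x\|+\|y\|)^{p+1}\big)$$
*near the origin. Moreover $\nabla V_j(0)=0$, the derivatives of $V_j$ of each order $\ge2$ are bounded on $\mathbb R^d$, and $\nabla_u^2S\succeq\lambda I$ for some $\lambda>0$. All bounds are uniform in $(x_0,y_0)$.*

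The sign condition can always be arranged by the reflection $y_1\mapsto1-y_1$. The proposition is a convex relative of the approximation of symplectic maps by compositions of shears [21].

**Examples.** Assumption 1 holds for:

- costs $h(x-y)$ with $h$ smooth and $\nabla^2h$ invertible;
- Bregman divergences of smooth strongly convex functions;
- squared geodesic distances in charts that avoid the cut locus;
- the cost $-\log\langle x,y\rangle$ on the positive sphere, discussed in [18]. In an affine chart it equals $-\log(1+x\cdot y)$ up to separable terms, and its mixed determinant is $\pm(1+x\cdot y)^{-d-1}$.

### 3.3 Optimality at every depth

See Appendix C for the proof of the lower bound.

**Theorem 3.4.** *Under Assumption 1, let $\delta>0$ be arbitrary and put $\sigma=\varepsilon(2\delta+\log n)$. Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently and uniformly from $\mathcal X$. Every fixed $\delta$-accurate positive network has expected size*
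$$\Omega\big(n+\min\{n^2,\ \sqrt n\,\sigma^{-d/2+\alpha}\}\big).$$
*A shallow one has expected size $\Omega(n+\min\{n^2,\ n\,\sigma^{-d/2+\alpha}\})$. For $c=\|x-y\|^2$ both bounds hold with $\alpha=0$.*

The shallow bound is also attained: Appendix B.3 gives $\tilde O((\varepsilon\delta)^{-\alpha}\varepsilon^{-d/2})$ ordinary positive features for every cost satisfying Assumption 1.

To compare exponents, put $\varepsilon=n^{-\gamma/d}$ and take $n^{-O(1)}\le\delta\le1$. The table gives the exponent of $n$ in the cost of one iteration.

| Scheme | Exponent |
|---|---|
| Bound of [18] (Gaussian kernel, constant $\delta$) | $1+\gamma$ |
| Best shallow network | $\min\{2,\ 1+\gamma/2\}$ |
| Best network of any depth | $\min\{2,\ \max\{1,(1+\gamma)/2\}\}$ |
| Gaussian kernel on a grid | $1$ |

For oscillatory kernels $e^{ic/\varepsilon}$, butterfly algorithms cost $\tilde O(n+\varepsilon^{-d})$ [4]. The term $\sqrt n\,\varepsilon^{-d/2}$ is the geometric mean of those two terms.

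Powers of the distance violate Assumption 1 on the diagonal, but obey the same law. See Appendix D.

**Corollary 3.5.** *Theorems 3.1 and 3.4 hold for $c=\|x-y\|^q$ with any $q>1$, the weights being piecewise smooth.*

**Remark 2 (Signed weights).** Suppose a network with signed weights approximates $k$ within a factor $2$, and the absolute values of its path products sum to at most $2^Bk$, with $B\ge1$. Thus about $B$ bits are lost to cancellation. Taking absolute values of the weights gives a $(B\log2)$-accurate positive network of the same size. Subtraction therefore does not improve the exponent as long as $B=n^{o(1)}$.

**Discussion.** Theorem 3.4 covers random features and features learned on other samples, by conditioning on the network. It does not cover networks built from the sample itself, or algorithms that branch on the current scaling vector. Kernel truncation [19] and linear-time distance transforms [12] are of the latter kind. So is the $\tilde O(n^{2-1/d})$ algorithm of [15] for attention at any temperature. For $\varepsilon\le n^{-3/d}$, no polynomial saving over the dense matrix is possible without leaving our model.

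Our results concern fixed dimension and the cost of one iteration. The constants for general costs are large, and we make no experimental claim. The cost $\|x-y\|$ is not covered.

## Supplementary materials

**Outline.** Appendix A factorizes the Gaussian kernel on grids. Appendix B treats point clouds and general costs. Appendix C proves the lower bound, and Appendix D treats powers of the distance. In the upper bounds it suffices to reach accuracy $O(\delta)$ for $\delta$ below a small constant.

## A A Subtraction-Free Fast Transform

Let $E_N(t)=[e^{tij}]_{i,j\in[N]}$. Since $e^{-t(i-j)^2}=e^{-ti^2}e^{2tij}e^{-tj^2}$, one-dimensional Gaussian matrices are diagonal rescalings of such matrices. By padding, we take $N$ to be a power of two.

### A.1 The splitting step

Let $N=Lm$, where $m\geq2$ is even and $L$ is divisible by a number $\kappa\in\{2,4\}$. Write $i=Im+a$ and $j=Jm+b$, with $I,J\in[L]$ and $a,b\in[m]$. For $D\in[2L]$, put $\Delta=I+J-D$ and define the integer
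$$g(I,a;D)=m^2\Big(ID-\frac{I^2}2-\frac{D^2}4\Big)+ma(D-I)+m(m-1)\Big(I-\frac D2\Big).$$
We have $(I+J)D-(I^2+J^2+D^2)/2=IJ-\Delta^2/2$, $D-I=J-\Delta$ and $D-J=I-\Delta$. Hence
$$g(I,a;D)+ab+g(J,b;D)=ij-\Gamma,\qquad\Gamma=\frac{m^2\Delta^2}2+m\Delta(a+b-m+1).\tag{3}$$
Since $|a+b-m+1|\le m-1$, we get $\Gamma\ge m|\Delta|(m|\Delta|/2-m+1)$. Therefore
$$\Gamma=0\ \text{ if }\Delta=0,\qquad\Gamma\ge|\Delta|\ \text{ if }2\mid\Delta,\qquad\Gamma\ge m^2|\Delta|\ \text{ if }4\mid\Delta.\tag{4}$$

Consider a network with two hidden layers, each indexed by $[2L]\times\mathbb Z/\kappa\times[m]$, and three stages of edges:

1. $(I,a)\to(D,r,a)$ if $r\equiv I\pmod\kappa$, with weight $e^{tg(I,a;D)}$;
2. $(D,r,a)\to(D,r,b)$, with weight $e^{tab}$;
3. $(D,r,b)\to(J,b)$ if $r\equiv D-J\pmod\kappa$, with weight $e^{tg(J,b;D)}$.

There is one path from $i$ to $j$ for each $D$ with $\kappa\mid\Delta$, and $D=I+J$ is among these. By (3), the network computes
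$$e^{tij}\Big(1+\sum_{D\in[2L]:\ \kappa\mid\Delta,\ \Delta\ne0}e^{-t\Gamma}\Big).\tag{5}$$

Stage 2 consists of $2\kappa L$ copies of $E_m(t)$.

In stage 1, fix $(a,r)$ and cut $[2L]$ into $2\kappa$ intervals of length $L/\kappa$. On one interval, write $I=\kappa I'+r$ and $D=D_0+D'$ with $I',D'\in[L/\kappa]$. Then $g$ equals $\kappa m^2I'D'$ plus a function of $I'$ plus a function of $D'$. Both functions are integer valued and $O(N^2)$. So stage 1 consists of $2\kappa^2m$ diagonally rescaled copies of $E_{L/\kappa}(\kappa m^2t)$.

The same holds for stage 3, after fixing $b$ and $J\bmod\kappa$.

### A.2 The recursion

**Lemma 1.** *For $N=2^\ell$ with $\ell\ge1$, there is an acyclic graph with at most $4N\ell^4$ edges, carrying integers $\gamma_e=O(N^2)$, such that for all $t\ge1$ and $i,j\in[N]$,*
$$e^{tij}\le\sum_{\text{paths }i\to j}\ \prod_ee^{t\gamma_e}\le(1+e^{-t})^Ne^{tij}.$$

*Proof.* For $\ell\le2$, use the complete bipartite graph. For $\ell\ge3$, apply the splitting step with $\kappa=2$, $m=2^{\lfloor\ell/2\rfloor}$ and $L=2^{\lceil\ell/2\rceil}$, and replace every copy recursively. Both $\log_2m$ and $\log_2(L/2)$ lie in $[1,\ell/2]$. The number of edges is at most
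$$\Big(4L\cdot4m+16m\cdot4\frac L2\Big)(\ell/2)^4=3N\ell^4.$$

All recursive copies have parameter at least $t$. By (4), the sum in (5) is at most $2e^{-2t}/(1-e^{-2t})\le e^{-t}$. The total overestimate is thus at most $(1+e^{-t})^{1+m+L}$, and $1+m+L\le N$.

The largest label $\gamma(N)$ in absolute value satisfies $\gamma(N)\le\max\{\gamma(m),\ 2m^2\gamma(L/2)+O(N^2)\}$. Since $2m^2(L/2)^2=N^2/2$, this gives $\gamma(N)=O(N^2)$. ∎

### A.3 Proof of Theorem 3.2 (i) and (ii)

First let $d=1$ and $\Lambda=\log(2N/\delta)$. If $t\ge\Lambda$, Lemma 1 gives a $\delta$-accurate network for $E_N(t)$.

Otherwise, let $m$ be the least power of two with $tm^2\ge\Lambda$. Then $m\geq 2$ and $tm^2<4\Lambda$. For $z\ge0$,
$$e^{-z}\sum_{s\ge r}z^s/s!\le2^{-r}e^z.$$
So when $tab\le64\Lambda$, the first $O(\Lambda)$ terms of $e^{tab}=\sum_s(ta)^sb^s/s!$ give $\delta$-accurate nonnegative features. If $N<4m$, this handles all of $E_N(t)$ with $O(N\Lambda)$ edges.

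If $N\ge4m$, apply the splitting step with $\kappa=4$.

- By (4), the sum in (5) is at most $e^{-\Lambda}$.
- Stage 2 uses the features just described, with $O(N\Lambda)$ edges in total.
- Stages 1 and 3 have parameter $4m^2t\ge\Lambda$. Lemma 1 handles them with $O(N\log^4N)$ edges, a copy of order one being a single edge.

This proves (i) for $d=1$.

Letting $t\to\infty$ in Lemma 1 shows that the largest sum of labels on a path from $i$ to $j$ is $ij$. Give each edge the length $-2\gamma_e$. Add $i^2$ to edges leaving input $i$, and $j^2$ to edges entering output $j$. The distance from $i$ to $j$ is now $(i-j)^2$.

Let $\pi(v)$ be the distance from the set of inputs to $v$. It vanishes at all inputs and outputs. Adding $\pi(v)-\pi(v')$ to each edge $v\to v'$ makes all lengths nonnegative and preserves the input-to-output distances. This proves (ii) for $d=1$.

In dimension $d$, change one coordinate at a time, placing a one-dimensional network on each axis-parallel line of the grid. ∎

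## B Point Clouds and General Costs

For every real $n_0\ge1$, we construct a $\delta$-accurate network with $w=0$ and with
$$\tilde O\big(\Theta\,(1+n_0^{-1/2}\varepsilon^{-d/2})\big)\ \text{ edges at each input or output},\qquad\tilde O\big(\Theta\,n_0^{1/2}\varepsilon^{-d/2}\big)\ \text{ hidden nodes and edges}.\tag{6}$$
Here $\Theta=1$ for the squared Euclidean cost, $\Theta=(\varepsilon\delta)^{-\alpha}$ in general, and the logarithms involve $n_0$ in place of $n$. Theorem 3.1 follows by taking $n_0=n$, or the dense network when that is smaller.

### B.1 The Gaussian kernel

Write $g_s(z)=e^{-z^2/s}$, and let $\Lambda$ exceed a large constant. The first lemma discretizes the Gaussian identity used in [18].

**Lemma 2.** *Let $s,s',h>0$ and $x,y\in\mathbb R$. Put $\gamma=ss'/(s+s')$ and $z=(s'x+sy)/(s+s')$, and assume $\gamma\ge h^2\Lambda$. If $\chi:h\mathbb Z\to[0,1]$ equals $1$ wherever $|v-z|\le\sqrt{2\gamma\Lambda}$, then*
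$$\frac h{\sqrt{\pi\gamma}}\sum_{v\in h\mathbb Z}\chi(v)\,g_s(x-v)\,g_{s'}(v-y)=(1+O(e^{-\Lambda}))\,g_{s+s'}(x-y).$$

*Proof.* Completing the square gives $g_s(x-v)g_{s'}(v-y)=g_{s+s'}(x-y)g_\gamma(v-z)$. By Poisson summation,
$$\frac h{\sqrt{\pi\gamma}}\sum_vg_\gamma(v-z)=1+2\sum_{l\ge1}e^{-\pi^2\gamma l^2/h^2}\cos(2\pi lz/h)=1+O(e^{-\Lambda}).$$
Where $\chi(v)\ne1$, we have $g_\gamma(v-z)\le e^{-\Lambda}g_{2\gamma}(v-z)$. The same formula with $2\gamma$ then bounds the removed part. ∎

The next step is a relative-error version of Gaussian gridding [9]. The window must be wider than usual, because the dominant terms drift toward the target.

**Lemma 3.** *Let $B\ge1$, $s_1,\dots,s_d\le1$ and $s=\min_ls_l\ge4h^2\Lambda$. Consider the kernel $\prod_lg_{s_l}(x_l-u_l)$ for $x\in[-B,B]^d$ and $u\in h\mathbb Z^d\cap[-B,B]^d$. It has an $O(e^{-\Lambda})$-accurate network with smooth input weights, with $O(\Lambda^d(1+Bh/s)^d)$ edges leaving each $x$, and with $O(M^d(\log^4M+\Lambda))$ other edges, where $M=B/h+\Lambda$.*

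*Proof.* Put $\eta=2h^2\Lambda\le s/2$ and $R=2B\eta/s+2h\Lambda$. In coordinate $l$, apply Lemma 2 to the points $x_l,u_l$ with bandwidths $\eta$ and $s_l-\eta$. Then $\eta/2\le\gamma\le\eta$ and $|z-x_l|\le2B\eta/s$.

We may therefore take $\chi(v)=\chi_0((v-x_l)/R)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. This cutoff does not depend on $u_l$.

Up to a constant factor, the input weights are $\prod_l\chi_0((v_l-x_l)/R)\,g_\eta(x_l-v_l)$. For each $x$, only $O((R/h)^d)$ of them are nonzero. The remaining factor $\prod_lg_{s_l-\eta}(v_l-u_l)$ is a Gaussian matrix on a grid of side $O(M)$, because $R\le B+2h\Lambda$. Theorem 3.2 (i) applies to it. ∎

*Proof of (6) for $c=\|x-y\|^2$.* Take
$$\Lambda=\log(1/\delta),\qquad B=1+\sqrt\Lambda,\qquad h=n_0^{-1/(2d)}\sqrt{\varepsilon/(8\Lambda)}.$$
Lemma 2 with $s=s'=\varepsilon/2$ gives, for $x,y\in\mathcal X$,
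$$e^{-\|x-y\|^2/\varepsilon}=(1+O(\delta))\Big(\frac{2h}{\sqrt{\pi\varepsilon}}\Big)^d\sum_{u\in h\mathbb Z^d\cap[-B,B]^d}e^{-2\|x-u\|^2/\varepsilon}\,e^{-2\|y-u\|^2/\varepsilon}.$$
Let $\Phi_u(x)$ be $(2h/\sqrt{\pi\varepsilon})^{d/2}$ times the approximation of $e^{-2\|x-u\|^2/\varepsilon}$ from Lemma 3. That network followed by its transpose computes $\langle\Phi(x),\Phi(y)\rangle$. Substituting $h$ in the counts of Lemma 3 gives (6). ∎

### B.2 Proof of Proposition 3.3

**Factoring the mixed Hessian.** Let $H=-\frac12\nabla^2_{xy}c(x_0,y_0)$. Ballantine's theorem [3] states that every real matrix of positive determinant is a product of five symmetric positive definite matrices. We need a uniform version.

Let $\mathcal P_i$ be the compact set of symmetric matrices with spectrum in $[1/i,i]$. By Baire's theorem, the set of products of five elements of $\mathcal P_i$ has nonempty interior for some $i$. Finitely many left translates of this interior cover the compact range of $H$. Applying Ballantine's theorem to the translating matrices, we obtain
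$$H=Q_1^{-1}\cdots Q_{10}^{-1},$$
with all $Q_i$ in a fixed compact set of positive definite matrices.

**The quadratic part.** Put $M=(p+1)^d$ and $m=M+10$. For $0\le j\le M+1$ and $1\le l\le d$, let
$$\tau_j=\frac j{M+1},\qquad t_{jl}=\tau_j^{(p+1)^{l-1}}.$$
Set $s_{jl}=t_{j+1,l}-t_{jl}$ for $j\le M$, and $s_{jl}=1$ for $j>M$. Write $w_i=u_{M+i}$, so that $w_{11}=y$. For now, let $V_1=\dots=V_M=0$. Minimizing the first $M+1$ steps gives the value $\|x-w_1\|^2$, attained at
$$u_{j,l}=x_l+t_{jl}(w_{1,l}-x_l).\tag{7}$$

Now eliminate $w_1,\dots,w_{10}$ in order. Suppose the minimal action from $x$ to $w_i$ is $-2x^TA_iw_i$ plus quadratic forms in $x$ and in $w_i$. This holds for $i=1$ with $A_1=I$. Choose the quadratic form $V_{M+i}$ so that, after adding it and $\|w_{i+1}-w_i\|^2$, the part quadratic in $w_i$ is $w_i^TQ_iw_i$. The minimizer is
$$w_i=Q_i^{-1}(A_i^Tx+w_{i+1}),$$
and $A_{i+1}=A_iQ_i^{-1}$.

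The final cross term is $-2x^THy$. So $\min S$ agrees with $c$ to second order, up to polynomials $f_0(x)+g_0(y)$. All pivots of the elimination are positive definite, so $\nabla_u^2S\succ0$, uniformly by compactness.

Let $z(x,y)$ be the minimizer of this quadratic chain; it is linear. Its component $w_1$ equals $Hy$ plus a linear function of $x$. Thus $(x,w_1-x)$ is a system of linear coordinates on $\mathbb R^{2d}$.

**Higher orders.** For any polynomial potentials with these quadratic parts and no linear parts, the implicit function theorem gives a local minimizer $z(x,y)+O(\rho^2)$, where $\rho=\|x\|+\|y\|$.

Add homogeneous polynomials $U_j$ of degree $e\ge3$ to the $V_j$. Differentiating the local minimum along $V+\theta U$, for $0\le\theta\le1$, shows that it changes by
$$\sum_jU_j(z_j(x,y))+O(\rho^{e+1}).$$

For $e\le p$, every homogeneous polynomial of degree $e$ in $(x,y)$ is a sum $\sum_{j\le M}U_j(z_j)$. Indeed, for a multi-index $\beta$ with $|\beta|=e$, (7) gives
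$$z_j^\beta=\sum_{\gamma\le\beta}\binom\beta\gamma\,\tau_j^{\,\sum_l\gamma_l(p+1)^{l-1}}\,x^{\beta-\gamma}(w_1-x)^\gamma.$$
The exponents of $\tau_j$ are distinct elements of $[M]$. The Vandermonde matrix of $\tau_1,\dots,\tau_M$ is invertible, so a linear combination over $j$ isolates any one monomial $x^{\beta-\gamma}(w_1-x)^\gamma$. These monomials span the homogeneous polynomials of degree $e$.

We can therefore match the Taylor expansion of $c$ in degrees $3,\dots,p$ in turn. The coefficients obtained are continuous functions of the $Q_i$ and of the derivatives of $c$, so they are uniformly bounded.

**Cutoff.** Multiply the terms of degree at least three by a smooth cutoff at radius $r_0$. Their contribution to $\nabla_u^2S$ is then $O(r_0)$ everywhere. For a small fixed $r_0$, the chain is uniformly convex in $u$. For small $(x,y)$, its global minimizer is the local one used above. The derivatives of $\min_uS$ near the origin are uniformly bounded, so Taylor's theorem gives the uniform remainder. ∎

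### B.3 From chains to networks

Write $c_S=\min_uS$.

**Lemma 4.** *For the chains of Proposition 3.3, $\varepsilon\le1$ and $\|x\|,\|y\|\le1$,*
$$\int e^{-S(u;x,y)/\varepsilon}\,du=\varepsilon^{md/2}A_\varepsilon(x,y)\,e^{-c_S(x,y)/\varepsilon}.$$
*Uniformly in $\varepsilon$ and the base point, $A_\varepsilon$ is bounded above and away from zero, and each of its derivatives is bounded.*

*For $h\le\sqrt\varepsilon$ and $B$ above a constant, replace the integral by $h^{md}$ times the sum over $(h\mathbb Z\cap[-B,B])^{md}$. For each fixed $J>md$, the relative error is $O((h/\sqrt\varepsilon)^J+e^{-\lambda B^2/16})$.*

*Proof.* By uniform convexity and the implicit function theorem, the minimizer $u_*(x,y)$ is bounded and has bounded derivatives. Substitute $u=u_*+\sqrt\varepsilon\,\xi$. Then $A_\varepsilon=\int e^{-E}d\xi$, where
$$E=\int_0^1(1-t)\,\xi^T\nabla_u^2S(u_*+t\sqrt\varepsilon\,\xi)\,\xi\,dt.$$
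We have $\lambda\|\xi\|^2/2\le E\le C\|\xi\|^2$, and every derivative of $E$ in $(\xi,x,y)$ is $O(1+\|\xi\|^2)$. Hence $e^{-E}$ and its derivatives in $(x,y)$ are Schwartz functions of $\xi$, with uniform bounds. This proves the claims about $A_\varepsilon$.

Poisson summation on a translate of $(h/\sqrt\varepsilon)\mathbb Z^{md}$ gives the first error term. The omitted lattice points have $\|\xi\|\ge B/2$. There $e^{-E}\le e^{-\lambda B^2/16}e^{-\lambda\|\xi\|^2/4}$, which gives the second term. ∎

*Proof of (6) under Assumption 1.* Put $\beta=\alpha/(4d)$ and $\rho=(\varepsilon\delta)^\beta$, and fix $p$ with $\beta(p+1)\ge1$. We may assume that $\rho$ is below any fixed constant. Take
$$B=1/\rho,\qquad h=\rho\sqrt\varepsilon\,n_0^{-1/(2d)},\qquad\Lambda=\log(1/\delta).$$

Choose a smooth partition of unity on $\mathcal X$ with $O(\rho^{-d})$ members, each supported in a ball of radius $\rho$ centered in $\mathcal X$. It suffices to approximate $k$ on each of the $O(\rho^{-2d})$ pairs of balls. We then multiply by the two partition functions and sum.

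On the pair centered at $(x_0,y_0)$, the remainder in Proposition 3.3 is $O(\varepsilon\delta)$. Lemma 4 with $J>\max\{p,md\}$ gives
$$k(x_0+x,y_0+y)=(1+O(\delta))\,\frac{e^{-f_0(x)/\varepsilon}\,e^{-g_0(y)/\varepsilon}}{A_\varepsilon(x,y)}\Big(\frac h{\sqrt\varepsilon}\Big)^{md}\sum_ue^{-S(u;x,y)/\varepsilon}.\tag{8}$$

The sum is a product of $m+1$ separable Gaussian kernels, of bandwidths $\varepsilon s_{jl}$, and of the diagonal matrices $e^{-V_j/\varepsilon}$. Lemma 3 handles the first and last kernels; its hypothesis holds because $\rho^2\Lambda$ is small. Theorem 3.2 (i) handles the others.

It remains to realize $1/A_\varepsilon$ with nonnegative weights. Up to an error $O(\rho^{p+1})$, it equals its Taylor polynomial
$$a_0+\sum_{1\le|\gamma|+|\gamma'|\le p}a_{\gamma\gamma'}(x/\rho)^\gamma(y/\rho)^{\gamma'},$$
where $a_0$ is bounded away from zero and $a_{\gamma\gamma'}=O(\rho)$. Each nonconstant term has the form $|a_{\gamma\gamma'}|\,\zeta(x)\zeta'(y)$ with $|\zeta|,|\zeta'|\le1$, and
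$$\zeta\zeta'=\tfrac12(1+\zeta)(1+\zeta')+\tfrac12(1-\zeta)(1-\zeta')-1.\tag{9}$$
For small $\rho$, the constant $a_0$ absorbs all the negative constants. The polynomial is thus a sum of $O(1)$ products of a nonnegative function of $x$ and a nonnegative function of $y$. So (8) needs $O(1)$ diagonally rescaled copies of the chain network.

Each grid has $O((B/h)^d)=O(\rho^{-2d}n_0^{1/2}\varepsilon^{-d/2})$ points, and $Bh/\varepsilon=n_0^{-1/(2d)}\varepsilon^{-1/2}$. Summing over the pairs of balls gives (6) with $\Theta=\rho^{-4d}=(\varepsilon\delta)^{-\alpha}$. ∎

*Shallow features.* Take $n_0=1$ in (6) and group paths by their first hidden node. This writes $\tilde k$ as a sum of $\tilde O(\Theta\varepsilon^{-d/2})$ products of nonnegative functions, as claimed in Section 3.3.

*Proof of Theorem 3.2 (iii).* Repeat the construction with $h=1/(NL)$, where $L$ is the least positive integer such that $h\le\rho\sqrt\varepsilon/(4\sqrt d)$. Choose the centers of the balls in $h\mathbb Z^d$. The local coordinates of the points of $G$ then lie in $h\mathbb Z^d$, so Theorem 3.2 (i) handles all $m+1$ Gaussian factors. The total size is
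$$\tilde O\big(\rho^{-2d}(B/h)^d\big)=\tilde O\big(\rho^{-4d}(n+\varepsilon^{-d/2})\big).\qquad∎$$

## C The Lower Bound

As in classical bounds for monotone linear circuits [16], we limit the set of pairs that one node can serve. Here the limit comes from an analytic inequality.

### C.1 How many pairs one feature can serve

The first lemma is a form of the integrated maximum principle for the heat equation [14]. We include its proof.

**Lemma 5.** *Let $f,g:\mathbb R^d\to[-\infty,\infty)$ be measurable, with $f(x)+g(y)\le\|x-y\|^2$ everywhere. Then the operator with kernel $e^{f(x)-\|x-y\|^2+g(y)}$ has norm at most $\pi^{d/2}$ on $L^2(\mathbb R^d)$.*

*Proof.* By monotone convergence, we may assume that $f$ and $g$ are finite exactly on bounded nonempty sets $A$ and $B$. Then $f$ is bounded above. The function $\zeta(y)=\sup_{x\in A}(f(x)-\|x-y\|^2)$ is locally Lipschitz and tends to $-\infty$ at infinity. For large $M$, the function $\xi_0=\max(\zeta,-M)$ is bounded and Lipschitz, and $\xi_0=\zeta\le-g$ on $B$.

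Let $\xi_t(x)=\min_y(\xi_0(y)+\|x-y\|^2/t)$. Then $\xi_1\ge f$. By the Hopf–Lax theorem [11, §3.3], $\xi$ is bounded and Lipschitz on $[0,1]\times\mathbb R^d$, and $\partial_t\xi=-\|\nabla\xi\|^2/4$ almost everywhere.

For smooth compactly supported $v_0$, let $v_t=(\pi t)^{-d/2}e^{-\|\cdot\|^2/t}*v_0$. Then $\partial_tv=\Delta v/4$. Integration by parts gives, for almost every $t$,
$$\frac d{dt}\int e^{2\xi}v^2=-\frac12\int e^{2\xi}\,\|\nabla v+v\nabla\xi\|^2\le0.$$
So $\|e^{\xi_1}v_1\|_2\le\|e^{\xi_0}v_0\|_2$, and this extends to all $v_0\in L^2$ by density. Apply it to $v_0=e^g\phi$ with $\phi\in L^2$, using $e^f\le e^{\xi_1}$ and $e^{\xi_0+g}\le1$. ∎

**Lemma 6.** *Under Assumption 1, let $\sigma\in(0,1]$ and let $A,B\subset\mathcal X$ be measurable. Let $f,g$ be real measurable functions with $f(x)+g(y)\ge c(x,y)$ on $A\times B$. Then*
$$\big|\{(x,y)\in A\times B:\ f(x)+g(y)\le c(x,y)+\sigma\}\big|\le\omega\sqrt{|A||B|},\qquad\omega=C\sigma^{d/2-\alpha}.$$
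*For $c=\|x-y\|^2$ one can take $\alpha=0$.*

*Proof.* **An inequality for chains.** Suppose $f'(x)+g'(y)\le c_S(x,y)$ on a nonempty product $A'\times B'$. We claim that
$$\int_{A'}\int_{B'}\int e^{(f'(x)+g'(y)-S(u;x,y))/\sigma}\,du\,dy\,dx\le(\pi\sigma)^{(m+1)d/2}\sqrt{|A'||B'|}.\tag{10}$$

Let $F_0=-f'$ on $A'$ and $F_0=+\infty$ elsewhere. Define recursively
$$G_{j+1}(z)=\inf_{z'}\big(F_j(z')+\|z-z'\|_j^2\big)\quad(0\le j\le m),\qquad F_j=G_j+V_j\quad(1\le j\le m).$$
Then $G_{m+1}(y)=\inf_{x\in A'}(c_S(x,y)-f'(x))\ge g'(y)$ on $B'$. The $G_j$ are upper semicontinuous. They are finite, because one value $-\infty$ would force $G_{m+1}\equiv-\infty$. Telescoping gives
$$f'(x)+g'(y)-S\le\sum_{j=0}^m\big(G_{j+1}(u_{j+1})-F_j(u_j)-\|u_{j+1}-u_j\|_j^2\big).$$

Each summand is nonpositive everywhere. By Lemma 5 and a rescaling of the coordinates, the exponential of the $j$th summand divided by $\sigma$ is the kernel of an operator of norm at most $\prod_l(\pi\sigma s_{jl})^{1/2}\le(\pi\sigma)^{d/2}$. Composing these operators and testing against $1_{A'}$ and $1_{B'}$ proves (10).

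**The squared Euclidean cost.** We have $-\|x-y\|^2=\|x+y\|^2-2\|x\|^2-2\|y\|^2$. After the substitution $y\mapsto-y$, the cost $-c$ is therefore a chain with $m=0$, up to separable terms. Absorb these terms into $-f$ and $-g$, and apply (10). The integrand is at least $e^{-1}$ on the set in question, so we may take $\omega=e(\pi\sigma)^{d/2}$.

**General costs.** Put $\beta=\alpha/d$ and fix $p$ with $\beta(p+1)\ge1$. Partition $\mathcal X$ into $O(\sigma^{-\alpha})$ cubes whose side is at most a small constant times $\sigma^\beta$.

Apply Proposition 3.3 to $-c$, after a reflection if needed. On each pair of cubes $Q\times Q'$, in local coordinates, $-c$ equals some $c_S$ plus separable terms, up to $O(\sigma)$. Absorb the separable terms and a constant $O(\sigma)$ into $-f$ and $-g$. We obtain $f',g'$ such that $c_S-f'-g'$ is nonnegative on $(A\cap Q)\times(B\cap Q')$ and is $O(\sigma)$ on the set in question.

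By Lemma 4, the inner integral in (10) is $\Omega(\sigma^{md/2})$ on that set. Its part in $Q\times Q'$ thus has measure
$$O\big(\sigma^{d/2}\sqrt{|A\cap Q||B\cap Q'|}\big).$$
Summing over $Q,Q'$ with the Cauchy–Schwarz inequality costs a factor $O(\sigma^{-\alpha})$. ∎

### C.2 Proof of Theorem 3.4

Let $s$ be the expected size. Every $x_i$ needs an outgoing edge, so $s\ge n$. This settles the case $\sigma>1$. Assume from now on that $\sigma\le1$, and let $\omega$ be given by Lemma 6. We use repeatedly that $n$ uniform points hit a set $A$ with probability at least $\frac12\min\{1,n|A|\}$.

For a hidden node $v$, let $\bar\varphi_v(x)$ be the total weight of the paths from $x$ to $v$. Let $\bar\psi_v(y)$ be the total weight of the paths from $v$ to $y$. Let $A_v$ and $B_v$ be the sets on which these functions are positive. Since all weights are positive,
$$\bar\varphi_v(x)\bar\psi_v(y)\le\tilde k(x,y)\le e^\delta k(x,y).\tag{11}$$

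Call $v$ *shared* if $|A_v|\ge1/n$, and *private* otherwise. For shared $v$, let $A_v'\subset A_v$ be the set of $x$ that have a path to $v$ on which $v$ is the first shared node.

**The cost of a shared node.** Let $Z_v$ be the expected number of edges entering $v$ that are reachable from some $x_i$. Since $v$ is shared, $Z_v\ge1/2$. The set $A'_v$ is contained in the union of $\{\varphi_v>0\}$ and of the sets $A_u$ for private predecessors $u$ of $v$. Hence
$$Z_v\ge n\,|\{\varphi_v>0\}|+\sum_{u\to v,\ u\text{ private}}\frac{n|A_u|}2\ge\frac{n|A_v'|}2.$$

Let $s_v$ be the expected number of counted edges entering $v$, so that $\sum_vs_v\le s$. The two samples are independent, so $s_v$ equals $Z_v$ times the probability that some $y_j$ lies in $B_v$. In summary,
$$2Z_v\ge\max\{1,\ n|A_v'|\},\qquad s_v\ge\tfrac12Z_v\min\{1,\ n|B_v|\}.\tag{12}$$

We now cover $\mathcal X^2$ by three kinds of pairs.

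**Pairs with a path avoiding all shared nodes.** Such a pair lies in $\{w>0\}$, or in $A_u\times\{\psi_u>0\}$ for some private $u$. The direct edges contribute $n^2|\{w>0\}|$ to $s$. The output edges of a private node $u$ contribute at least $\frac12n^2|A_u|\,|\{\psi_u>0\}|$. These pairs therefore have measure at most $2s/n^2$.

**Pairs lying in more than $n$ of the sets $A_v'\times B_v$.** Since $|B_v|\le\min\{1,n|B_v|\}$, (12) gives $|A_v'||B_v|\le4s_v/n$. By Markov's inequality, these pairs have measure at most $4s/n^2$.

**All other pairs.** Group the paths from $x$ to $y$ by their first shared node. There are at most $n$ groups, and their total weight is at least $e^{-\delta}k(x,y)$. So for some shared $v$ the pair belongs to
$$\Gamma_v=\big\{(x,y)\in A_v'\times B_v:\ \bar\varphi_v(x)\bar\psi_v(y)\ge e^{-\delta}k(x,y)/n\big\}.$$

Take $f=\varepsilon\delta-\varepsilon\log\bar\varphi_v$ and $g=-\varepsilon\log\bar\psi_v$. By (11), $f+g\ge c$ on $A_v'\times B_v$. On $\Gamma_v$ we have $f+g\le c+\sigma$. Lemma 6 gives $|\Gamma_v|\le\omega\sqrt{|A_v'||B_v|}$. Now use (12) in two cases:

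- If $|B_v|\le1/n$, then $|\Gamma_v|\le|A_v'||B_v|\le2Z_v|B_v|/n\le4s_v/n^2$.
- If $|B_v|>1/n$, then $|\Gamma_v|\le\omega\sqrt{2Z_v/n}\le2Z_v\,\omega/\sqrt n\le4s_v\,\omega/\sqrt n$.

Adding the three contributions yields
$$1\le\frac{10s}{n^2}+\frac{4\omega s}{\sqrt n}.$$
Thus $s\ge\min\{n^2/20,\ \sqrt n/(8\omega)\}$, which is the first claim.

**Shallow networks.** Only the second case changes. There, each of $A_v$ and $B_v$ is hit with probability at least $1/2$, and they are the sets where $\varphi_v$ and $\psi_v$ are positive. The expected number of counted edges at $v$ is therefore at least
$$\frac{n(|A_v|+|B_v|)}2\ge n\sqrt{|A_v||B_v|}\ge\frac{n|\Gamma_v|}\omega.$$
Distinct hidden nodes have no edge in common. Hence $1\le10s/n^2+\omega s/n$, which is the second claim. ∎

## D Proof of Corollary 3.5

The Hessian of $\|z\|^q$ at $z\neq0$ has eigenvalues among $q\|z\|^{q-2}$ and $q(q-1)\|z\|^{q-2}$. The cost is thus smooth and nondegenerate on every pair of separated cubes.

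**Lower bound.** Fix one such pair $Q\times Q'$. In Appendix C.2, cover only the pairs in $Q\times Q'$, and apply Lemma 6, after rescaling, to $A'_v\cap Q$ and $B_v\cap Q'$. The left side of the two final inequalities becomes the constant $|Q||Q'|$.

**Upper bound.** Let $r_0$ be the largest dyadic number with $(2\sqrt d\,r_0)^q\le\varepsilon\delta$. Partition $\mathcal X^2$ into pairs of dyadic cubes of two types:

- touching cubes of side $r_0$;
- non-touching cubes of side $r\ge r_0$ whose parents touch.

Equal cubes count as touching. There are $O(\log(2/\varepsilon\delta))$ scales, and each cube lies in $O(1)$ pairs.

On a pair of the first type, the constant $1$ is $\delta$-accurate and needs one hidden node.

On a pair of the second type, rescaling gives one of finitely many costs $\|x-y+e\|^q$, with $e\in\mathbb Z^d$ and $2\le\|e\|_\infty\le3$. The regularization becomes $\varepsilon'=\varepsilon/r^q\geq\varepsilon$.

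If $\varepsilon'>1$, the kernel is bounded away from zero and has bounded derivatives. Localizing and using (9), as for $1/A_\varepsilon$, gives $O(\delta^{-\alpha})$ features.

If $\varepsilon'\le1$, use (6) with $n_0=\max\{1,nr^d\}$. At most $O(\min\{n,r^{-d}\})=O(n/n_0)$ pairs at this scale contain sample points, and only these contribute to the size. The scale therefore contributes
$$\tilde O\Big((\varepsilon\delta)^{-\alpha}\big(n+n\,n_0^{-1/2}\,r^{qd/2}\varepsilon^{-d/2}\big)\Big).$$
Finally, $n\,n_0^{-1/2}r^{qd/2}\le\sqrt n\,r^{(q-1)d/2}\le\sqrt n$. Summing over the scales, and using the dense network when it is smaller, completes the proof. ∎
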